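# Robust Subspace Recovery from O(r²) Linear Observations for Arbitrary Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized designs for robust Principal Component Analysis (PCA) learn an $r$-dimensional subspace from a small sketch of a matrix with outlying columns. The sketch size of designs based on column sampling grows with the coherence of the data, and their guarantees rest on a data model. This paper removes both restrictions by replacing column sampling with sparse random column mixing. For every real matrix and every outlier budget $K$, an oblivious $O(r)\times O(r)$ sketch identifies a subspace whose squared error, after $(1+\epsilon)K$ columns are discarded, is within a factor $1+\epsilon$ of the best error attainable by discarding $K$ columns. The hidden constants depend only on the accuracy and the failure probability. On noiseless data, recovery is exact up to a factor $1+\epsilon$ of the identifiability limit. A second sketch, larger by logarithmic factors, preserves within $1\pm\epsilon$ the cost of every subspace under every loss that is concave in the squared residual, including the Huber and Tukey losses. We also show that any linear sketch for the first problem needs $(r+1)^2$ observations to estimate the optimal cost, and that the slack in $K$ is necessary.

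**Index Terms:** Robust PCA, Sketching, Subspace Learning, Outliers, Coherence, M-estimators, Random Embedding

## I. Introduction

PCA fits an $r$-dimensional subspace to the columns of a matrix $D\in\mathbb R^{N_1\times N_2}$ by least squares, and a single outlying column can ruin the fit. In the standard column-wise model,
$$D=L+C, \tag{1}$$
where $L$ has rank $r$ and $C$ has $K$ non-zero columns. These columns lie outside the column space of $L$, and $L$ vanishes at their positions.

Rahmani and Atia [1] showed that this problem can be solved on a sketch $\Phi DS$, where $S$ samples columns and $\Phi$ compresses rows. Their sketch has at least of order $r^2\mu_v$ entries, where $\mu_v$ is the coherence of the row space of $L$. This is independent of the size of the data only while $\mu_v$ is bounded, and $\mu_v$ can be as large as $N_2/r$. Their guarantees also require the inliers to lie exactly in a subspace.

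We ask whether a sketch whose size depends on $r$ alone suffices for every matrix. Column sampling cannot achieve this. If one direction of the subspace is carried by only $2K$ columns, a sample of much fewer than $N_2/K$ columns misses it. A dense random $S$ retains that direction, but it spreads the outliers over the entire sketch. We show that a mixing matrix of density about $1/K$ avoids both failures under the following model.

**Data Model 1.** The matrix $D\in\mathbb R^{N_1\times N_2}$ is arbitrary and is fixed before the sketch is drawn. The rank $r\ge1$ and the outlier budget $K\ge 1$ are given integers.

### A. Notation and definitions

Unless stated otherwise, a *subspace* is a linear subspace of dimension at most $r$. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $A_I$ for the columns of $A$ indexed by $I$. The symbol $c_0$ denotes a sufficiently large absolute constant.

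**Definition 1 (Truncated and trimmed costs).** Let $A$ have columns $a_j$, let $U$ be a subspace, and put $c_j=\operatorname{dist}(a_j,U)^2$. For $\tau,x\ge0$, define
$$F(A,U;\tau)=\sum_j\min(c_j,\tau),\qquad T_x(A,U)=\max_{\tau\ge0}\big[F(A,U;\tau)-x\tau\big], \tag{2}$$
and $\mathrm{OPT}_x(A)=\min_U T_x(A,U)$.

The maximum in (2) is attained at the $(\lfloor x\rfloor+1)$-th largest $c_j$, or at $0$ if there is none. For integer $x$, $T_x$ is therefore the sum of the $c_j$ after the $x$ largest are deleted. Between integers it interpolates linearly. In particular, $T_x=0$ if and only if at most $x$ columns lie outside $U$.

**Definition 2 (Admissible loss).** A nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ is *admissible* if $t\mapsto\rho(\sqrt t)$ is concave. Its cost is
$$E_\rho(A,U)=\sum_j\rho(\operatorname{dist}(a_j,U)).$$

Examples are $x^q$ for $0<q\le2$, the outlier count $\mathbf 1[x>0]$, and the Huber, Cauchy, Geman–McClure and Tukey losses.

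**Definition 3 (Mixing matrix).** A *mixing matrix of density $p$* has independent entries equal to $+1$ and $-1$ with probability $p/2$ each, and to $0$ otherwise.

**Definition 4 (Redundancy).** $\Delta(L)$ is the least number of columns of $L$ that lie outside a proper subspace of its column space.

As in [1], $\mu_v$ is the least number such that each row of an orthonormal basis matrix for the row space of $L$ has squared norm at most $r\mu_v/N_2$. A unit vector in the row space then has squared entries at most $r\mu_v/N_2$. Since $\Delta(L)$ is the smallest support size of such a vector,
$$\Delta(L)\ge N_2/(r\mu_v). \tag{3}$$

### B. Summary of contributions

Here the accuracy and the failure probability are treated as constants.

1. Trimmed PCA of an arbitrary matrix reduces to trimmed PCA of an oblivious $O(r)\times O(r)$ sketch (Theorem 1). The size does not depend on $N_1$, $N_2$, $K$, the coherence, or the magnitudes of the noise and the outliers.
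2. Under (1) with arbitrary outliers, recovery is exact when $\Delta(L)>(1+\epsilon)K$. The subspace need not be identifiable when $\Delta(L)\le K$ (Theorem 2).
3. One oblivious sketch preserves all admissible losses for all subspaces at once (Theorem 3).
4. The order $r^2$ and the slack in $K$ are necessary in the first result. The factor $\log N_2$ is necessary in the third (Theorem 4).

**Table I. Order of the number of entries of $\Phi DS$.** Logarithmic factors are omitted for [1].

| Design | Requirement on the data | Size |
|---|---|---|
| [1], column-sparse outliers | noiseless, $K/N_2\lesssim 1/(r\mu_v)$ | $r^2\mu_v$ |
| Algorithm 1 | none | $r^2$ |
| Algorithm 2, all admissible losses | none | $r(r+\log\log N_2)\log N_2\log\log N_2$ |
| Lower bound, any linear sketch | | $(r+1)^2$ |

As in [1], the subspace is learned on $\Phi DS$, and its basis in $\mathbb R^{N_1}$ is then assembled from the columns of $DS$.

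## II. Related Work

### A. Robust PCA

Outlier Pursuit [2] recovers the subspace in (1) by convex programming when $K/N_2\lesssim1/(r\mu_v)$. Without such assumptions the problem is computationally hard [3]. For arbitrary matrices, Bhaskara and Kumar [4] approximate the trimmed cost by adaptive sampling, relaxing both $r$ and $K$. Dahiya et al. [5] keep both parameters, with a running time in which the exponent of $N_2$ grows with $r/\epsilon$. These methods work with the full data.

### B. Randomized approaches for robust PCA

Without outliers, oblivious sketches with $O(r/\epsilon^2)$ columns preserve the least-squares cost of every subspace [6]. Theorem 1 is the analogue with outliers. The closest earlier designs are those of [1] and of Li and Haupt [7], [8]. They rely on incoherence, and the noisy analysis in [8] places further conditions on the noise and the outliers.

For the sum of distances, Levin, Sevekari and Woodruff [9] give a streaming algorithm with space $N_1\,\mathrm{poly}(r\epsilon^{-1}\log(N_1N_2))$. Data-dependent reductions are known for $\ell_q$ losses and for certain unbounded M-estimators [10], [11]. Row compression alone is studied in [12].

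For regression, the oblivious sketches of [13] give a constant-factor approximation for a class of M-estimators, and those of [14] give a factor $O(\log N_2)$ for the Tukey loss. Trimmed norms of a single vector, which correspond to $r=0$, are sketched in [15]. We know of no earlier oblivious sketch with the guarantees of Theorem 1 or Theorem 3.

Several ideas in the proofs are borrowed:

- Mixing at density $1/K$ underlies group testing and the Hamming sketch of [16]. Geometric density levels are standard in streaming [17].
- Lemma 2 adapts the use of random projections and averages in margin bounds [18], [19], together with offset symmetrization [20].
- Lemma 3 combines the determinant identity behind volume sampling [21] with a Kirszbraun-type extension, a device used for clustering in [22].

## III. Proposed Approach

Throughout, $\epsilon,\delta\in(0,1/2]$, and
$$\theta=\epsilon/20,\qquad \eta=\theta^3/4 .$$
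The embedding matrix $\Phi\in\mathbb R^{m_2\times N_1}$ has independent $\mathcal N(0,1/m_2)$ entries and is independent of $S$. This section states the algorithms and their guarantees. Sections IV and V develop the analysis, and all proofs are in the Appendix.

### A. Algorithm 1: a given outlier budget

> **Algorithm 1.** Input: $D$, $r$, $K$.
>
> **1. Data sketching**
>
> 1.1 *Column mixing.* Draw a mixing matrix $S\in\mathbb R^{N_2\times m_1}$ of density $p=\theta^2/(4K)$. Set $Y=DS$.
>
> 1.2 *Row compression.* Set $Z=\Phi Y$.
>
> **2. Subspace learning**
>
> 2.1 Let $k=\lceil(1+5\theta)pKm_1\rceil$. Among all sets $I$ of $m_1-k$ columns, find one that minimizes the squared Frobenius error of the best rank-$r$ approximation of $Z_I$. This minimum is $\mathrm{OPT}_k(Z)$.
>
> 2.2 Let $V$ contain the top $r$ right singular vectors of $Z_I$.
>
> **Output:** the column space $\hat U$ of $Y_IV$, and the estimate $\hat E=\mathrm{OPT}_k(Z)/(pm_1)$.

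*Insight.* Fix any subspace. A column of $Y$ rarely contains more than one of the $K$ largest residuals, so these remain isolated and can be trimmed. The smaller residuals enter with random signs, so their energies add. The columns of $Y$ are thus independent samples from a new robust PCA problem, whose outlier fraction is a constant regardless of $K/N_2$. We show that $O(r)$ samples suffice for any such problem, in any ambient dimension and with no bound on the norms.

**Theorem 1 (Sufficient condition for Algorithm 1).** Suppose $D$ follows Data Model 1 and
$$m_1\ge c_0\Big(\frac{r}{\epsilon^{6}}\log\frac1\epsilon+\frac1{\epsilon^{4}}\log\frac1\delta\Big),\qquad m_2\ge \frac{c_0}{\epsilon^{2}}\Big(r\log\frac{m_1}r+\log\frac1\delta\Big). \tag{4}$$
With probability at least $1-\delta$, every subspace $U$ satisfies
$$(1-\epsilon)\,T_{(1+\epsilon)K}(D,U)\le\frac{T_k(Y,U)}{pm_1}\le(1+\epsilon)\,T_K(D,U), \tag{5}$$
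and the outputs satisfy
$$T_{(1+\epsilon)K}(D,\hat U)\le(1+\epsilon)\,\mathrm{OPT}_K(D), \tag{6}$$
$$(1-\epsilon)\,\mathrm{OPT}_{(1+\epsilon)K}(D)\le\hat E\le(1+\epsilon)\,\mathrm{OPT}_K(D). \tag{7}$$

The next theorem specializes this guarantee to noiseless data, with arbitrary outliers and with independent outliers.

**Theorem 2 (Exact recovery).** Suppose $D$ follows (1) and (4) holds. Then $\hat U$ equals the column space of $L$ with probability at least $1-\delta$ in each of the following cases.

- (a) The outliers are arbitrary and $\Delta(L)>(1+\epsilon)K$.
- (b) Any $r+1$ or fewer outliers are linearly independent modulo the column space of $L$, and $\Delta(L)>1+\epsilon K$.

Conversely, suppose $\Delta(L)\le K$ and $N_1>r$. Then the outliers can be chosen so that $D$ has a second decomposition (1) with rank $r$, at most $K$ outliers, and a different column space.

**Remark 1.** The column-sparse guarantees of [1] require $K/N_2<1/(80r\mu_v)$, which by (3) implies $\Delta(L)>80K$. Case (a) therefore covers all of those instances with $O(r^2)$ observations. For inliers in general position, $\Delta(L)=N_2-K-r+1$. When $N_2\gg r$, case (a) then allows nearly half of the columns to be arbitrary outliers.

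### B. Algorithm 2: all admissible losses at once

Let $J=\lceil\log_2(2N_2/\theta^2)\rceil$. Suppose $A=[A_0\ \cdots\ A_J]$ consists of blocks with $m$ columns each. Define
$$\hat F(A,U;\tau)=\max_{0\le \ell\le J}\ \max_{0\le t\le\tau}\ 2^{\ell}\Big(\frac{F(A_\ell,U;t)}m-\eta t\Big). \tag{8}$$

Every admissible loss has a representation
$$\rho(\sqrt t)=\alpha\mathbf 1[t>0]+\beta t+\int_{(0,\infty)}\min(t,\tau)\,d\nu(\tau),$$
with $\alpha,\beta\ge0$ and a nonnegative measure $\nu$. Here $\alpha$ is the jump at zero, $\beta$ is the limiting slope, and $-\nu$ is the second derivative. Summing over the columns gives
$$E_\rho=\alpha\sup_{\tau>0}\frac{F(\tau)}\tau+\beta\sup_{\tau>0}F(\tau)+\int F(\tau)\,d\nu(\tau). \tag{9}$$
Define $\hat E_\rho(A,U)$ by replacing $F$ with $\hat F$ in (9).

> **Algorithm 2.** Input: $D$, $r$. The loss $\rho$ may be chosen after Step 1.
>
> **1. Data sketching.** For $\ell=0,\dots,J$, draw a mixing matrix $S_\ell\in\mathbb R^{N_2\times m}$ of density $2^{-\ell}$. Set $Y=[DS_0\ \cdots\ DS_J]$ and $Z=\Phi Y$. Denote their columns by $y_i$ and $z_i$.
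>
> **2. Subspace learning**
>
> 2.1 Find a subspace $\hat V\subset\mathbb R^{m_2}$ that minimizes $\hat E_\rho(Z,\cdot)$.
>
> 2.2 Find a subspace $\hat U$ with $\operatorname{dist}(y_i,\hat U)^2\le(1-\theta)^{-1}\operatorname{dist}(z_i,\hat V)^2$ for all $i$. This is the convex feasibility problem in the proof of Lemma 3.
>
> **Output:** $\hat U$.

**Theorem 3 (Sufficient condition for Algorithm 2).** Suppose $D$ is arbitrary,
$$m\ge c_0\Big(\frac r{\epsilon^{6}}\log\frac1\epsilon+\frac1{\epsilon^{4}}\log\frac{J}\delta\Big),$$
and $m_2$ satisfies (4) with $m_1=(J+1)m$. With probability at least $1-\delta$, the following hold for all admissible $\rho$ and all subspaces $U$ simultaneously:
$$(1-\epsilon)E_\rho(D,U)\le\hat E_\rho(Y,U)\le(1+\epsilon)E_\rho(D,U),$$
$$E_\rho(D,\hat U)\le(1+\epsilon)E_\rho(D,U).$$
In particular, Step 2.2 is feasible on this event.

**Remark 2 (Regression).** Let the columns of $D$ be $(a_j,b_j)\in\mathbb R^{r+1}$. The distance of a column to the hyperplane $\{b=\langle a,x\rangle\}$ is $|b_j-\langle a_j,x\rangle|/\sqrt{1+\|x\|^2}$, and rescaling the argument of a loss preserves admissibility. Hence $Y$ determines $\sum_j\rho(|b_j-\langle a_j,x\rangle|)$ within $1\pm\epsilon$ for every $x$. For the Tukey loss, this replaces the factor $O(\log N_2)$ of the oblivious sketch in [14] by $1+\epsilon$. The estimator (8) is, however, not itself a weighted Tukey objective.

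## IV. Analysis of Algorithm 1

The analysis has three steps. We first relate one mixed column to the full data in expectation. We then show that empirical averages are accurate for all subspaces at once. Finally, we show that row compression preserves the achievable residuals.

### A. Random column mixing

**Lemma 1.** Let $e_1,\dots,e_n$ be vectors, and let $\xi_1,\dots,\xi_n$ be independent entries of density $p$ as in Definition 3. Put
$$X=\Big\|\sum_j\xi_je_j\Big\|^2,\qquad F(\tau)=\sum_j\min(\|e_j\|^2,\tau).$$
For $0<\sigma\le\tau$,
$$\mathbb E\min(X,\tau)\le pF(\tau),\qquad \mathbb E\min(X,\tau+\sigma)\ge pF(\tau)\Big(1-\frac{2pF(\tau)}\sigma\Big).$$

We apply this with $e_j$ equal to the component of the $j$-th column of $D$ orthogonal to $U$. Then $X$ is the squared distance of a column of $Y$ to $U$.

### B. Uniform accuracy over all subspaces

A subspace has about $rN_1$ parameters, and the columns may be arbitrarily long compared with $\sqrt\tau$. The following bound depends on neither quantity.

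**Lemma 2.** Let $y_1,\dots,y_m$ be independent copies of a random vector $y\in\mathbb R^{N_1}$ that takes finitely many values. Put
$$g(U,\tau)=\mathbb E\min(\operatorname{dist}(y,U)^2,\tau),$$
and let $\hat g(U,\tau)$ be the corresponding average over $y_1,\dots,y_m$. If
$$m\ge c_0\Big(\frac r{\theta^{6}}\log\frac1\theta+\frac1{\theta^{4}}\log\frac1\delta\Big),$$
then with probability at least $1-\delta$, for all subspaces $U$ and all $\tau\ge0$,
$$(1-3\theta)g(U,\tau)-\eta\tau\le\hat g(U,\tau)\le(1+4\theta)g(U,\tau)+\eta\tau. \tag{10}$$

The proof embeds the data into $\mathbb R^{r+1}$ at random. There the image of $U$ lies in a hyperplane, which has only $r+1$ parameters. This embedding is used only in the analysis.

### C. Row compression

**Lemma 3.** Let $A$ and $B$ have columns $a_1,\dots,a_m$ and $b_1,\dots,b_m$, possibly of different dimensions. Suppose $\|Ax\|^2\le\kappa\|Bx\|^2$ for every $x$ with at most $r+1$ non-zero entries.

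- (i) For all $\lambda_i\ge0$ and $w_i\in\mathbb R^r$,
$$\min_X\sum_i\lambda_i\|a_i-Xw_i\|^2\le\kappa\min_{X'}\sum_i\lambda_i\|b_i-X'w_i\|^2 .$$
- (ii) For every subspace $V$ there is a subspace $U$ with $\operatorname{dist}(a_i,U)^2\le\kappa\operatorname{dist}(b_i,V)^2$ for all $i$.

We combine this with a standard fact [23]. If $m_2\ge c_0\theta^{-2}(d+\log(n/\delta))$, then with probability at least $1-\delta$, $\Phi$ preserves squared norms within $1\pm\theta$ on any given union of $n$ linear spaces of dimension at most $d$.

Apply the fact to the $\binom{m_1}{r+1}$ spans of $r+1$ columns of $Y$. Under (4), with probability at least $1-\delta/2$,
$$(1-\theta)\|Yx\|^2\le\|Zx\|^2\le(1+\theta)\|Yx\|^2\quad\text{for all }(r+1)\text{-sparse }x. \tag{11}$$
Lemma 3 then applies to $(A,B)=(Y,Z)$ with $\kappa=(1-\theta)^{-1}$, and to $(A,B)=(Z,Y)$ with $\kappa=1+\theta$.

## V. Analysis of Algorithm 2

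No level in (8) can substantially overestimate $F$. For each $U$ and $\tau$, some level has the right density to estimate it accurately.

**Lemma 4.** If (10) holds for each block $DS_\ell$, then for all $U$ and $\tau$,
$$(1-7\theta)F(D,U;\tau)\le\hat F(Y,U;\tau)\le(1+4\theta)F(D,U;\tau).$$

The estimator is also stable under the changes in the residuals that Lemma 3 allows.

**Lemma 5.** If $\kappa\ge1$ and $\operatorname{dist}(a_i,U)^2\le\kappa\operatorname{dist}(b_i,V)^2$ for all $i$, then $\hat E_\rho(A,U)\le\kappa\hat E_\rho(B,V)$ for every admissible $\rho$.

## VI. Lower Bounds and Complexity Analysis

A *linear sketch of size $M$* is a random linear map $\mathcal A:\mathbb R^{N_1\times N_2}\to\mathbb R^M$ drawn independently of $D$. The decoder sees $\mathcal A$ and $\mathcal A(D)$ and has unlimited computing power. In the next theorem it must succeed with probability at least $2/3$ on every $D$.

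**Theorem 4 (Necessary conditions).** Suppose $N_1>r$ and $N_2\ge(2K+1)(r+1)$.

- (a) A linear sketch that yields $\hat E$ with $\frac12\mathrm{OPT}_{2K}(D)\le\hat E\le2\,\mathrm{OPT}_K(D)$ has size at least $(r+1)^2$.
- (b) A linear sketch that decides whether $\mathrm{OPT}_K(D)=0$ has size at least $(K+1)/3$.
- (c) Let $N_1$ be sufficiently large in terms of $r$ and $N_2$. Suppose an oblivious sketch $DS$ determines $F(D,U;\tau)$ within a factor $2$ for all $U$ and $\tau$ simultaneously. Then $S$ has at least $\frac r{100}\lfloor\log_{100}\frac{N_2}{2r}\rfloor$ columns.

For fixed $\epsilon$ and $\delta$, part (a) shows that the size in Theorem 1 is optimal for (7) among all linear sketches. By part (b), independence of $K$ is impossible without slack in $K$. By part (c), the number of columns in Theorem 3 is optimal up to a constant factor when $\log\log N_2\le r\le\sqrt{N_2}$.

### A. Computational complexity analysis

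Fix $\epsilon$ and $\delta$. The steps of Algorithm 1 cost the following.

- Forming $Y$ takes $pm_1\operatorname{nnz}(D)=O(r\operatorname{nnz}(D)/K)$ additions in expectation, where $\operatorname{nnz}$ counts non-zero entries. For $K\gg r$, most columns are never read.
- Forming $Z$ and the output basis takes $O(N_1r^2)$ operations.
- Exhaustive search in Step 2.1 takes $2^{O(r)}$ singular value decompositions of $O(r)\times O(r)$ matrices.

If a larger dimension is acceptable, the search can be skipped. The column space of $Y$ has dimension $O(r)$ and contains $\hat U$, so it also satisfies (6).

These results settle the order of the sketch size in $r$. They do not give polynomial-time decoding at rank exactly $r$, which the algorithms of [1] achieve under their assumptions. We make no running-time claim for Step 2.1 of Algorithm 2, and we have not optimized the powers of $\epsilon$.

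## VII. Appendix

### Proof of Lemma 1

Rescale so that $\tau=1$ and $\sigma\le1$. Call $j$ *large* if $\|e_j\|>1$ and *active* if $\xi_j\ne0$. Let $n_0$ be the number of large indices, and put
$$v=\sum_{j\text{ not large}}\xi_je_j,\qquad a_0=\mathbb E\|v\|^2,\qquad b=pn_0,\qquad a=a_0+b=pF(1).$$
The quantity $\min(X,1)$ is at most $\|v\|^2$ plus the number of active large indices. Taking expectations gives the upper bound.

For the lower bound we may assume $a\le\sigma/2$, since otherwise it is trivial. We use the inequality $(x-\sigma)_+\le x^2/(4\sigma)$ twice.

*No large index is active.* Then $X=\|v\|^2=Q+W$, where, summing over the indices that are not large,
$$Q=\sum_jt_j,\qquad t_j=\xi_j^2\|e_j\|^2\in[0,1],\qquad W=\sum_{i\ne j}\xi_i\xi_j\langle e_i,e_j\rangle .$$
We have $Q-1\le\sum_{i<j}t_it_j$, because both sides are multilinear and the inequality holds at the vertices of the cube. Hence $\mathbb E(Q-1)_+\le a_0^2/2$. Also,
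$$\mathbb EW^2=2p^2\sum_{i\ne j}\langle e_i,e_j\rangle^2\le2a_0^2 .$$
Therefore
$$\mathbb E(\|v\|^2-1-\sigma)_+\le\mathbb E(Q-1)_++\frac{\mathbb EW^2}{4\sigma}\le\frac{a_0^2}\sigma .$$
The vector $v$ is independent of the signs at the large indices. So the conditional mean of $\min(X,1+\sigma)$ in this case is at least $a_0(1-a/\sigma)$.

*Exactly one large index is active.* Let $e$ be its signed vector, and put $z=\langle v,e\rangle/\|e\|$. Then $X\ge(1+z)_+^2\ge1+2z$, so
$$\min(X,1+\sigma)\ge1+\min(2z,\sigma)\ge1+2z-z^2/\sigma .$$
Since $\mathbb Ez=0$ and $\mathbb Ez^2\le a$, the conditional mean is at least $1-a/\sigma$.

The two cases have probabilities at least $1-b$ and $b(1-b)$. Thus
$$\mathbb E\min(X,1+\sigma)\ge(1-b)(a_0+b)(1-a/\sigma)\ge a(1-2a/\sigma).\qquad\blacksquare$$

### Proof of Lemma 2

Write $P$ for the expectation over $y$ and $P_m$ for the sample average. The case $\tau=0$ is trivial. For $\tau>0$, let
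$$f(y)=\min(\operatorname{dist}(y,U)^2/\tau,1).$$

*Step 1: $f$ is close to an average of simple indicators.* Let $s=\lceil\theta^{-2}\rceil$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_s)$ consist of independent standard Gaussian $(r+1)\times N_1$ matrices, independent of the sample.

For each $l$, choose a unit vector $n_l\in\mathbb R^{r+1}$ orthogonal to $\Gamma_lU$, as a function of the restriction of $\Gamma_l$ to $U$. The restriction of $\Gamma_l$ to $U^\perp$ is independent of $n_l$. Hence, for each fixed $y$,
$$R(y)=\frac1s\sum_{l=1}^s\langle n_l,\Gamma_ly\rangle^2$$
has the law of $\chi\cdot\operatorname{dist}(y,U)^2$, where $s\chi$ is chi-squared with $s$ degrees of freedom.

Let $u$ be uniform on $(0,1)$, and define
$$\tilde f(y)=\mathbb E_{\Gamma,u}\mathbf 1[R(y)>u\tau]=\mathbb E\min(\chi\operatorname{dist}(y,U)^2/\tau,1).$$
Jensen's inequality gives $\tilde f\le f$. In the other direction, $\min(\chi t,1)\ge\min(\chi,1)\min(t,1)$, and
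$$\mathbb E\min(\chi,1)=1-\tfrac12\mathbb E|\chi-1|\ge1-\tfrac12\sqrt{2/s}\ge1-\theta .$$
So
$$(1-\theta)f\le\tilde f\le f. \tag{12}$$

For fixed $\Gamma$ and $u$, the indicator $\mathbf 1[R>u\tau]$ belongs to the class
$$\mathcal H_\Gamma=\Big\{y\mapsto\mathbf 1\Big[\sum_l\langle w_l,\Gamma_ly\rangle^2>1\Big]:\ w_1,\dots,w_s\in\mathbb R^{r+1}\Big\}.$$
This class does not depend on $U$ or $\tau$, and it has $n=s(r+1)$ parameters.

*Step 2: deviations over $\mathcal H_\Gamma$.* By Warren's bound [24], in the form given in [25], $q\ge n$ real polynomials of degree at most $d$ in $n$ variables have at most $(8edq/n)^n$ sign patterns. So $\mathcal H_\Gamma$ has at most $\Pi=(32em/n)^n$ restrictions to any $2m$ points. Define
$$\Xi_\Gamma^\pm=\max_{h\in\mathcal H_\Gamma}\big[\pm(P_mh-Ph)-\theta(P_mh+Ph)\big].$$

Introduce an independent sample $y_1',\dots,y_m'$ and independent uniform signs $\sigma_i$. Write $h_i=h(y_i)$ and $h_i'=h(y_i')$. Jensen's inequality and the exchangeability of $y_i$ and $y_i'$ give
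$$\mathbb Ee^{2\theta m\Xi^\pm_\Gamma}\le\mathbb E\max_h\prod_{i=1}^m\exp\big(2\theta\sigma_i(h_i-h_i')-2\theta^2(h_i+h_i')\big).$$
For a fixed restriction $h$, each factor has mean at most $1$ over $\sigma_i$, because $\cosh x\le e^{x^2/2}$ and $(h_i-h_i')^2\le h_i+h_i'$. Bounding the maximum by a sum over restrictions shows that the right side is at most $\Pi$.

*Step 3: averaging over $\Gamma$.* By Jensen's inequality, the same exponential moment bound holds for $\bar\Xi^\pm=\mathbb E_\Gamma\Xi^\pm_\Gamma$, which depends only on the sample. By Markov's inequality, with probability at least $1-\delta$, both signs satisfy
$$\bar\Xi^\pm\le\frac{n\log(32em/n)+\log(2/\delta)}{2\theta m}\le\frac\eta2 .$$
The last inequality uses the assumption on $m$, together with $n=O(r\theta^{-2})$ and $\theta\eta=\theta^4/4$.

Every $\tilde f$ is an average over $(\Gamma,u)$ of members of $\mathcal H_\Gamma$. On this event, therefore,
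$$|P_m\tilde f-P\tilde f|\le\theta(P_m\tilde f+P\tilde f)+\eta/2$$
for all $U$ and $\tau$. Combining this with (12) gives
$$P_mf\le\frac{(1+\theta)Pf+\eta/2}{(1-\theta)^2}\le(1+4\theta)Pf+\eta,$$
$$P_mf\ge\frac{(1-\theta)^2Pf-\eta/2}{1+\theta}\ge(1-3\theta)Pf-\eta .$$
Multiplying by $\tau$ gives (10). $\blacksquare$

### Proof of Lemma 3

(i) Multiply $a_i$, $b_i$ and $w_i$ by $\sqrt{\lambda_i}$. This preserves the hypothesis, so we may assume $\lambda_i=1$.

Consider the $m\times r$ matrix with rows $w_i^T$. Let $W\in\mathbb R^{m\times r'}$, with $r'\le r$, be an orthonormal basis for its column space. The left minimum is the sum of $\operatorname{dist}(\alpha,\operatorname{span}W)^2$ over the rows $\alpha\in\mathbb R^m$ of $A$. By the Cauchy–Binet formula,
$$\operatorname{dist}(\alpha,\operatorname{span}W)^2=\det\big([W\ \alpha]^T[W\ \alpha]\big)=\sum_{|H|=r'+1}\langle x_H,\alpha\rangle^2 .$$
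Here $\langle x_H,\alpha\rangle$ is the minor of $[W\ \alpha]$ on the row set $H$, expanded along its last column. The vector $x_H$ is supported on $H$ and depends only on $W$.

The two minima therefore equal $\sum_H\|Ax_H\|^2$ and $\sum_H\|Bx_H\|^2$. The hypothesis compares these sums term by term.

(ii) Write the projection of $b_i$ onto $V$ as $X'w_i$, with $w_i\in\mathbb R^r$ and a common matrix $X'$. Define the convex functions
$$\phi_i(X)=\|a_i-Xw_i\|^2-\kappa\operatorname{dist}(b_i,V)^2 .$$
By (i), $\min_X\sum_i\lambda_i\phi_i(X)\le0$ for every probability vector $\lambda$. The simplex is compact, so the minimax theorem gives $\inf_X\max_i\phi_i(X)\le0$.

The infimum is attained, because $\max_i\phi_i$ is a continuous coercive function of $(Xw_1,\dots,Xw_m)$, which ranges over a linear space. Take $U$ to be the column space of a minimizer. $\blacksquare$

### Proof of Lemma 4

Write $F(\tau)=F(D,U;\tau)$. By (10) and Lemma 1, every term in (8) is at most $(1+4\theta)F(t)\le(1+4\theta)F(\tau)$.

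For the lower bound, assume $F(\tau)>0$. Let $c_{\max}$ be the largest squared residual, and set $\tau_1=\min(\tau/(1+\theta),c_{\max})$. Then
$$F(\tau_1)\ge F(\tau)/(1+\theta),\qquad 1\le F(\tau_1)/\tau_1\le N_2 .$$
By the choice of $J$, some density $p=2^{-\ell}$ with $0\le\ell\le J$ satisfies
$$\theta^2/4<pF(\tau_1)/\tau_1\le\theta^2/2 .$$

Put $t=(1+\theta)\tau_1\le\tau$. Lemma 1 with $\sigma=\theta\tau_1$ gives $g(U,t)\ge(1-\theta)pF(\tau_1)$ at this level. Moreover, $\eta t\le2\theta pF(\tau_1)$. By (10), the corresponding term in (8) is at least
$$(1-6\theta)F(\tau_1)\ge(1-7\theta)F(\tau).\qquad\blacksquare$$

### Proof of Lemma 5

Since $\min(\kappa c,t)=\kappa\min(c,t/\kappa)$,
$$\frac{F(A_\ell,U;t)}m-\eta t\le\kappa\Big(\frac{F(B_\ell,V;t/\kappa)}m-\eta\frac t\kappa\Big).$$
If $t\le\tau$, then $t/\kappa\le\tau$. So $\hat F(A,U;\tau)\le\kappa\hat F(B,V;\tau)$ for every $\tau$. The right side of (9) is monotone and positively homogeneous in $F$, which gives the claim. $\blacksquare$

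### Proof of Theorem 1

With probability at least $1-\delta$, both (10) for the columns of $Y$ and (11) hold. We work on this event.

Fix $U$, and abbreviate $F(\tau)=F(D,U;\tau)$ and $\hat g(\tau)=F(Y,U;\tau)/m_1$. By (2),
$$\frac{T_k(Y,U)}{m_1}=\max_{t\ge0}\Big[\hat g(t)-\frac k{m_1}t\Big].$$
We have $\eta=\theta pK$ and $m_1\ge1/\eta$. Hence
$$(1+5\theta)pK\le k/m_1\le(1+6\theta)pK .$$

*Upper bound.* By (10) and Lemma 1, for every $t$,
$$\hat g(t)-\frac k{m_1}t\le(1+4\theta)p\,[F(t)-Kt]\le(1+4\theta)p\,T_K(D,U).$$

*Lower bound.* Let $K'=(1+\epsilon)K=(1+20\theta)K$ and $T=T_{K'}(D,U)$. We may assume $T>0$. Let $\tau_0$ attain the maximum in (2), so that $F(\tau_0)=T+K'\tau_0$. Set
$$\tau=\max(\tau_0,\theta T/K),\qquad\sigma=2pF(\tau)/\theta .$$
By (2), $F(\tau)\le T+K'\tau\le2K\tau/\theta$. Thus $0<\sigma\le4pK\tau/\theta^2=\tau$, and Lemma 1 gives
$$g(U,\tau+\sigma)\ge(1-\theta)pF(\tau).$$

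Put $t=\tau+\sigma$. Using (10) and $K\sigma=\theta F(\tau)/2$, we obtain
$$\hat g(t)-\frac k{m_1}t\ge(1-4\theta)pF(\tau)-(1+7\theta)pK(\tau+\sigma)\ge p\big[(1-5\theta)F(\tau)-(1+7\theta)K\tau\big].$$

- If $\tau=\tau_0$, the bracket is at least $(1-5\theta)T$, because $(1-5\theta)K'\ge(1+7\theta)K$.
- Otherwise $K\tau=\theta T$ and $F(\tau)\ge F(\tau_0)\ge T$, so the bracket is at least $(1-7\theta)T$.

We have shown that, for every $U$,
$$(1-7\theta)T_{K'}(D,U)\le\frac{T_k(Y,U)}{pm_1}\le(1+4\theta)T_K(D,U). \tag{13}$$
This implies (5).

*The outputs.* Apply Lemma 3(i) to $(Y,Z)$, with $\lambda$ the indicator of $I$ and the $w_i$ the rows of $V$. This gives
$$T_k(Y,\hat U)\le\|Y_I-Y_IVV^T\|_F^2\le\frac{\|Z_I-Z_IVV^T\|_F^2}{1-\theta}=\frac{\mathrm{OPT}_k(Z)}{1-\theta}.$$
Lemma 3(ii) applied to $(Z,Y)$ gives $\mathrm{OPT}_k(Z)\le(1+\theta)\mathrm{OPT}_k(Y)$. Together with (13),
$$(1-8\theta)\,T_{K'}(D,\hat U)\le\hat E\le(1+6\theta)\,\mathrm{OPT}_K(D).$$
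Since $\theta\le1/40$, we have $(1+6\theta)/(1-8\theta)\le1+20\theta$. Both (6) and (7) follow. $\blacksquare$

### Proof of Theorem 2

Let $U^*$ be the column space of $L$. Since $\mathrm{OPT}_K(D)=0$, (6) implies that at most $(1+\epsilon)K$ columns of $D$ lie outside $\hat U$. Suppose $\hat U\ne U^*$, and let $j\ge1$ be the codimension of $\hat U\cap U^*$ in $U^*$.

(a) At least $\Delta(L)>(1+\epsilon)K$ inliers lie outside $\hat U$, a contradiction.

(b) The image of $\hat U$ modulo $U^*$ has dimension at most $j\le r$, so $\hat U$ contains at most $j$ outliers. Enlarge $\hat U\cap U^*$ by adjoining $j-1$ inliers, each outside the current span. The result is still a proper subspace of $U^*$, so at least $\Delta(L)+j-1$ inliers lie outside $\hat U$. In total, at least $K+\Delta(L)-1>(1+\epsilon)K$ columns lie outside $\hat U$, a contradiction.

For the converse, let $H$ be a proper subspace of $U^*$ that misses exactly $\Delta(L)$ inliers. By minimality, the inliers in $H$ span a space of dimension $r-1$, which is $H$. Set all $K$ outliers equal to one vector $v\notin U^*$. Then $H+\operatorname{span}(v)$ is an $r$-dimensional space spanned by columns of $D$, and it misses only $\Delta(L)\le K$ of them. $\blacksquare$

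### Proof of Theorem 3

Apply Lemma 2 to each block with failure probability $\delta/(2J+2)$. With probability at least $1-\delta$, (10) holds for all blocks and (11) holds. Lemma 4 and (9) then give, for all $\rho$ and $U$,
$$(1-7\theta)E_\rho(D,U)\le\hat E_\rho(Y,U)\le(1+4\theta)E_\rho(D,U).$$

The function $\hat F$ is nonnegative and continuous in the subspace. By Fatou's lemma, $\hat E_\rho(Z,\cdot)$ is lower semicontinuous, so the minimizer $\hat V$ exists by compactness. Lemma 3(ii) provides $\hat U$.

For any $U$, Lemma 3(ii) also provides a subspace $V$ with $\operatorname{dist}(z_i,V)^2\le(1+\theta)\operatorname{dist}(y_i,U)^2$ for all $i$. By Lemma 5,
$$\hat E_\rho(Y,\hat U)\le\frac{\hat E_\rho(Z,\hat V)}{1-\theta}\le\frac{\hat E_\rho(Z,V)}{1-\theta}\le\frac{1+\theta}{1-\theta}\hat E_\rho(Y,U).$$
Hence
$$E_\rho(D,\hat U)\le\frac{1+6\theta}{1-8\theta}E_\rho(D,U)\le(1+\epsilon)E_\rho(D,U).\qquad\blacksquare$$

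### Proof of Theorem 4

If a decoder distinguishes two input distributions with probability $2/3$ on each, the total variation distance between the two laws of $\mathcal A(D)$, averaged over $\mathcal A$, is at least $1/3$. All matrices below are padded with zeros to size $N_1\times N_2$.

(a) For $X\in\mathbb R^{(r+1)\times(r+1)}$, let $D(X)$ repeat each column of $X$ exactly $2K+1$ times. If $X$ is singular, then $\mathrm{OPT}_K=0$. Otherwise $\mathrm{OPT}_{2K}>0$. The linear map $\mathcal B(X)=\mathcal A(D(X))$ therefore allows singularity to be tested.

Suppose $M<(r+1)^2$, and fix a realization of $\mathcal B$. Its kernel contains a matrix $B\ne0$. Let $X=GH^T$, where $G$ and $H$ are independent standard Gaussian $(r+1)\times r$ matrices. Let $u$ and $v$ be unit normals to their column spaces.

Almost surely, the differential of $(G,H)\mapsto GH^T$ has image $\{E:u^TEv=0\}$, and $u^TBv\ne0$. This image and $B$ together span all matrices. So $(G,H)\mapsto\mathcal B(GH^T)$ is almost everywhere a submersion into the range of $\mathcal B$, and $\mathcal B(X)$ has a density on that range.

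Translation is continuous in $L^1$. Hence the total variation distance between $\mathcal B(X)$ and $\mathcal B(X+tI)$ tends to $0$ as $t\to0$. By dominated convergence, so does its average over $\mathcal B$. But $X$ is singular, while $X+tI$ is almost surely nonsingular for each $t\ne0$. This is a contradiction.

(b) Let $e_1,\dots,e_{r+1}$ be standard basis vectors. Let $D$ contain $K+1$ copies of each of $e_1,\dots,e_r$, and the columns $x_je_{r+1}$ for $j=1,\dots,K+1$. Then $\mathrm{OPT}_K(D)=0$ if and only if some $x_j$ is zero.

Compare a standard Gaussian $x$ with the same vector after a uniformly random coordinate $j$ is set to zero. For fixed $\mathcal A$, the sketch is a function of $Px$, where $P$ is an orthogonal projection of rank at most $M$. Given $j$, the two Gaussian laws of $Px$ differ in at most one direction, in which the variances are $1$ and $1-P_{jj}$.

For $h<1$, the density of $\mathcal N(0,1)$ is at least $\sqrt{1-h}$ times that of $\mathcal N(0,1-h)$. The distance between the two laws is therefore at most $1-\sqrt{1-P_{jj}}\le P_{jj}$. Averaging over $j$ gives $1/3\le M/(K+1)$.

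(c) Let $n=\lfloor\log_{100}(N_2/2r)\rfloor$. We may assume $n\ge1$. Suppose $S$ has fewer than $rn/100$ columns.

Let $G$ have independent columns $g_{\ell,i}\sim\mathcal N(0,I/N_1)$, for $1\le\ell\le n$ and $1\le i\le r$. Let $D$ contain $100^\ell$ copies of each vector $100^{-\ell}g_{\ell,i}$. Below, $o(1)$ denotes a quantity that tends to $0$ in probability as $N_1\to\infty$, uniformly in $S$.

Put $\tau_\ell=100^{-2\ell}$. Summing two geometric series for the other levels gives, for every $U$,
$$0\le100^\ell F(D,U;\tau_\ell)-\sum_{i=1}^r\min(\operatorname{dist}(g_{\ell,i},U)^2,1)\le\frac{2r}{99}+o(1). \tag{14}$$

We can write $DS=GR$, where $R$ depends only on $S$. Let $P$ be the orthogonal projection onto the column space of $R$. Its trace is below $rn/100$. So for some level $\ell$, determined by $S$, the corresponding diagonal entries $h_1,\dots,h_r$ of $P$ sum to at most $r/100$.

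Given $S$, the matrix $G(I-P)$ is independent of the sketch. For any subspace $U$ computed from the sketch, its columns therefore have projections of norm $o(1)$ on $U$. The column $(\ell,i)$ of $GP$ has squared norm $h_i+o(1)$. Thus $\operatorname{dist}(g_{\ell,i},U)^2\ge1-h_i-o(1)$, and (14) gives
$$100^\ell F(D,U;\tau_\ell)\ge0.99r-o(1). \tag{15}$$

On the other hand, by (14), the span of $g_{\ell,1},\dots,g_{\ell,r}$ has $100^\ell F<0.03r$ with probability tending to one. Fix a countable dense list of subspaces. A successful decoder can select the first one whose estimate of $100^\ell F$ is at most $0.06r$. That subspace has $100^\ell F\le0.12r$, which contradicts (15). $\blacksquare$
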